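\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\sf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\OO}{\mathcal O}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Large Dimensional Analysis of Rare Errors\\ in Multi Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large dimensional analyses of the Multi Task Learning Least Square Support Vector Machine (MTL-LSSVM) predict its error probabilities up to an additive $o(1)$. They therefore do not quantify small false alarm rates, or the error between well separated classes. This article gives predictions with a \emph{relative} accuracy. The data are mixtures of concentrated random vectors with arbitrary means and nondegenerate covariances, and their dimension $p$ is commensurate with their number $n$.

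For every $2\le q\le n$, the normalized classification score is shown to lie within $O(q/\sqrt n)$, in $q$-Wasserstein distance, of an explicit affine function of the test datum plus an independent Gaussian vector. We deduce that, with high probability over the training set and simultaneously for all labels and thresholds, an error of predicted probability $e^{-L}$, $L\le cn$, has actual probability $\exp(-L+O((L+\log n)^{3/2}/\sqrt n))$. The ratio of the two probabilities thus tends to one when $L=o(n^{1/3})$, and the error exponent is correct when $L=o(n)$. An example shows that both ranges are optimal.
\end{abstract}

\section{Introduction}

Multi Task Learning (MTL) trains several related classifiers jointly, so that a task with few labelled data can borrow from the others \citep{caruana}. One of its simplest forms keeps the hyperplanes of $k$ support vector machines close to a common one \citep{evgeniou}. For the least square version of this method (MTL-LSSVM), \citet{tiomoko} extended the single-task random matrix analysis of \citet{liao}. Their main theorem (in their Section~4.2) states that, for mixtures of concentrated random vectors, the classification score is asymptotically Gaussian with explicit mean and covariance. They use it to tune the labels and to set decision thresholds without cross validation.

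A limit in law only determines probabilities up to an additive $o(1)$. This is insufficient in two natural situations. The first is hypothesis testing: \citet{tiomoko} work with false alarm rates down to $10^{-6}$, and note that their theorem is not expected to be accurate in the tails. The second is the classification of well separated classes, where a limit in law only says that the error vanishes.

Subsequent work has mostly revised the \emph{shape} of the limit. \citet{mai} showed, for linear factor mixtures, that the score keeps a non-Gaussian trace of the test datum. \citet{yaakoubi} proposed, for concentrated data, that it behaves as a deterministic projection of the test datum plus an independent Gaussian; their derivation assumes Gaussian fluctuations of the estimator. \citet{zhang} proved this form under a Poincar\'e inequality, for losses of bounded slope and on average over the training set, through an intermediate $1$-Wasserstein bound of order $n^{-1/8}$. These works cover losses and penalties that we do not consider, but their errors are additive and their signals are of order one, as in the Gaussian analysis of \citet{dobriban}. Means of arbitrary size are treated by \citet{tsigler}, who bound the margin of the ridge classifier up to multiplicative constants. Ratios of error rates are studied by \citet{cai} for sparse discriminant analysis. We know of no relative error estimate for ridge classifiers on concentrated data with $p\asymp n$, even for a single task.

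The present article provides such estimates. Its results are the following:
\begin{enumerate}
\item the normalized score is within $Cq/\sqrt n$ of a ``projection plus Gaussian'' vector in $q$-Wasserstein distance, for all $2\le q\le n$; given the training set, the two laws agree up to a displacement $Cq/\sqrt n$ and a mass $3e^{-q}$; singular covariances are allowed at the price of a slower rate (Theorem~\ref{th:main});
\item error probabilities of order $e^{-L}$ are predicted up to a factor $\exp(C\sqrt L(L+\log n)/\sqrt n)$ for $1\le L\le cn$, simultaneously for all labels and thresholds, which may thus depend on the training data (Theorem~\ref{th:tail});
\item none of these bounds depends on the class means, which may be arbitrarily far apart;
\item the order $L^{3/2}/\sqrt n$ is attained throughout $C\log n\le L\le cn$, by data for which the predicted score is exactly Gaussian (Proposition~\ref{prop:sharp}).
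\end{enumerate}
We also give an example showing that the Gaussian conclusion of \citet{tiomoko} does not follow from their assumptions, so that the non-Gaussian term cannot be dropped (Proposition~\ref{prop:nongauss}).

The passage from $q$-Wasserstein bounds to relative errors is due to \citet{fang}, who build on the interpolation method of \citet{bonis} and use truncated exchangeable pairs. We follow their strategy, with the resampling identity of \citet{chatterjee}. Two ingredients are specific to this article. One is a formulation of MTL-LSSVM in which the means enter only through a subspace. The other is the joint concentration of all leave-one-out quantities, which makes the strategy work for this nonlinear function of the data up to $q=n$.

Section~\ref{sec:framework} introduces the model. Section~\ref{sec:simple} presents the results for binary isotropic tasks, along with the two examples. The general theorems are in Section~\ref{sec:general} and their applications in Section~\ref{sec:app}. Proofs are deferred to the appendix.

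\medskip
\noindent{\bf Notation.} The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\xi\|_q=(\E\|\xi\|^q)^{1/q}$. Lipschitz conditions on matrices refer to the Frobenius norm $\|\cdot\|_F$. The distance $\mathcal W_q(\xi,\xi')$ is the infimum of $\|\xi-\xi'\|_q$ over all couplings, and $B^\rho=\{y:\dist(y,B)<\rho\}$. The function $\mathcal Q$ is the standard Gaussian upper tail. We write $e_i$ for canonical vectors, $\one_k$ for the vector of ones, $\mathcal D_x$ for the diagonal matrix with diagonal $x$, and $\otimes,\odot$ for the Kronecker and Hadamard products.

\section{The Multi Task Learning Framework}\label{sec:framework}

\subsection{The algorithm}

Each column of the training set $X=[x_1,\ldots,x_n]\in\R^{p\times n}$ belongs to one of $k$ tasks and to one of $m\ge2$ classes. We write $a=(i,j)$ for the pair made of Task~$i$ and class $j$, and $a(l)$, $i(l)$ for the pair and the task of $x_l$. Pair $a$ contains $n_a=c_an$ data, which all receive the label $\Y_a\in\R^m$. The labels are free parameters and form the rows of $\Y\in\R^{km\times m}$. MTL-LSSVM minimizes
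\begin{equation}\label{eq:opt}
\frac{\|W_0\|_F^2}{\lambda}+\sum_{i=1}^k\frac{\|V_i\|_F^2}{\gamma_i}+\sum_{l=1}^n\big\|\Y_{a(l)}-g_{i(l)}(x_l)\big\|^2,\qquad g_i(x)=\frac{(W_0+V_i)^\T x}{\sqrt{kp}}+b_i,
\end{equation}
over $W_0,V_i\in\R^{p\times m}$ and $b_i\in\R^m$. From now on $g_i$ denotes the score at the minimum. It is the score given in closed form in \citet[Section~2.1]{tiomoko}; their task-wise centering is absorbed by the $b_i$. The columns of $\Y$ are fitted separately, so scalar labels are covered as well.

\subsection{Statistical modelling and growth rate}

Fix a constant $K\ge1$.

\begin{assumption}[Distribution of the data]\label{ass:dist}
The columns of $X$ are independent, and those of pair $a$ have a common law $\mathcal L_a$, with mean $\mu_a$ and covariance $\Sigma_a$. For every $1$-Lipschitz $f:\R^{p\times n}\to\R$ and $t>0$,
\[
\PP(|f(X)-{\rm median}\,f(X)|\ge t)\le Ke^{-(t/K)^2}.
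\]
The test datum $\x$ is independent of $X$ and has law $\mathcal L_a$ for some $a=(i,j)$.
\end{assumption}

\begin{assumption}[Growth rate]\label{ass:rate}
The numbers $n/p$, $c_a$, $\lambda$ and $\gamma_i$ lie in $[1/K,K]$.
\end{assumption}

These are the hypotheses of \citet{tiomoko} in non-asymptotic form. They include all Lipschitz images of Gaussian vectors, and place no restriction on the means. The relative error estimates need one more condition.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
For every pair $a$, $\Sigma_a\succeq I_p/K$.
\end{assumption}

Throughout, $c,C>0$ depend only on $k,m,K$ and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$, and we assume $n\ge C$.

\section{Highlights of the main results}\label{sec:simple}

In this section $m=2$, $\Sigma_a=I_p$ and $c_{i1}=c_{i2}=c_i/2$. The means are $\mu_{i2}=-\mu_{i1}=\mu_i$ and the labels are scalars $\Y_{i2}=-\Y_{i1}=y_i$.

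\subsection{Small error probabilities}

The prediction involves the two $k\times k$ matrices
\[
\mathcal M=[\mu_i^\T\mu_{i'}]_{i,i'},\qquad
\mathcal A=\Big(\frac{kp}n(\mathcal D_\gamma+\lambda\one_k\one_k^\T)^{-1}+\mathcal D_\delta\Big)^{-1},
\]
where $\delta$ is the unique positive solution of $\delta_i=c_i/(1+\frac pn\mathcal A_{ii})$. Set $r=(I_k+(\mathcal A\odot\mathcal M)\mathcal D_\delta)^{-1}y$, and define $\bar w_i\in\R^p$ and $v_i\ge0$ by
\begin{equation}\label{eq:simple}
\bar w_i=\sum_{i'}\mathcal A_{ii'}\delta_{i'}r_{i'}\mu_{i'},\qquad
v_i=\frac pn\sum_{i'}\frac{\delta_{i'}^2\mathcal A_{ii'}^2}{c_{i'}}\big(\|\bar w_{i'}\|^2+r_{i'}^2+v_{i'}\big).
\end{equation}
The predicted score is $\bar w_i^\T\x+\sqrt{v_i}\,\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $\x$. The actual and predicted probabilities of exceeding a threshold $\zeta$ are
\[
P(\zeta)=\PP(g_i(\x)>\zeta\mid X),\qquad \bar P(\zeta)=\E\,\mathcal Q\Big(\frac{\zeta-\bar w_i^\T\x}{\sqrt{v_i}}\Big).
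\]

\begin{theorem}[Tails of the binary score]\label{th:simple}
In this setting and under Assumptions~\ref{ass:dist}--\ref{ass:rate}, the following holds with probability at least $1-n^{-10}$. For all $y\ne0$ and $\zeta$ such that $L=\log(e/\bar P(\zeta))\le cn$,
\[
\Big|\log\frac{P(\zeta)}{\bar P(\zeta)}\Big|\le C\,\frac{\sqrt L\,(L+\log n)}{\sqrt n}.
\]
\end{theorem}

\subsection{Limits of Gaussian universality}

The two examples use $k=1$, $p=n$, $\lambda=\gamma_1=\frac12$ and $y_1=1$. The data of the two classes are $-\mu e_1+\epsilon$ and $\mu e_1+\epsilon$, where $\mu\ge1$ is a scalar and the noise $\epsilon$ is centered with covariance $I_p$. The test datum is in the first class, so $P(0)$ is its misclassification probability.

\begin{proposition}[Non-Gaussian scores]\label{prop:nongauss}
Let $\mu=1$. Let $\epsilon$ have independent entries, the first uniform on $[-\sqrt3,\sqrt3]$ and the others standard Gaussian. Then Assumptions~\ref{ass:dist}--\ref{ass:nondeg} hold, and $g_1(\x)$ converges in law to a non-Gaussian variable.
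\end{proposition}

This is an instance of the phenomenon found by \citet{mai}. The proof in \citet{tiomoko} invokes a central limit theorem valid along \emph{most} directions, whereas the trained hyperplane has a nonvanishing component along the fixed direction $e_1$.

The second example shows that the bound of Theorem~\ref{th:simple} is attained.

\begin{proposition}[Optimality]\label{prop:sharp}
There are noise laws satisfying Assumptions~\ref{ass:dist}--\ref{ass:nondeg} with an absolute constant $K$, with $\epsilon_1\sim\mathcal N(0,1)$, and with the following property. For $C\sqrt{\log n}\le\mu\le c\sqrt n$, the predicted score is Gaussian, $\log(e/\bar P(0))\asymp\mu^2$, and with probability at least $1-n^{-10}$
\[
\log\frac{P(0)}{\bar P(0)}\ge c\,\frac{\mu^3}{\sqrt n}.
\]
If instead $\epsilon\sim\mathcal N(0,I_p)$, then $\bar P(0)$ is unchanged and, with the same probability, $|\log(P(0)/\bar P(0))|\le C\mu^2\sqrt{\log n/n}$.
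\end{proposition}

The ratio $P(0)/\bar P(0)$ may thus fail to converge to one when $L\asymp n^{1/3}$, and the exponent may be wrong when $L\asymp n$. The two noise models have the same mean, the same covariance and the same law along the signal. No other prediction based on this information alone can therefore have a wider range of validity.

\section{The General Framework}\label{sec:general}

\subsection{Main ideas}

The first step removes the means from the random matrices. Let
\[
A=(\mathcal D_\gamma+\lambda\one_k\one_k^\T)\otimes I_p,\qquad \Phi_i=\sqrt{\frac n{kp}}\,A^{\frac12}(e_i\otimes I_p),\qquad J=I_k\otimes\one_m,
\]
and let $M\in\R^{kp\times km}$ have columns $\Phi_i\mu_a$, $a=(i,j)$. Stack the matrices $W_0+V_i$ into $W\in\R^{kp\times m}$. For given $W$, the smallest penalty in \eqref{eq:opt} is $\tr W^\T A^{-1}W$. Putting $W=\sqrt nA^{1/2}\Omega$, the penalty is $n\|\Omega\|_F^2$ and $g_i(x)=\Omega^\T\Phi_ix+b_i$.

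We now trade $b=[b_1,\ldots,b_k]^\T$ for the mean residuals $R=M^\T\Omega+Jb-\Y$. To a datum $x$ of pair $a=(i,j)$ attach the vector
\[
z=\begin{pmatrix}\Phi_i(x-\mu_a)\\ e_a\end{pmatrix}\in\R^{kp+km},\qquad \CC_a=\E zz^\T=\diag(S_a,e_ae_a^\T),\qquad S_a=\Phi_i\Sigma_a\Phi_i^\T.
\]
This gives $Z=[z_1,\ldots,z_n]$ for the training set and $\z$ for the test datum. Since $g_i(x)-\Y_a=\binom\Omega R^\T z$, the objective divided by $n$ is
\begin{equation}\label{eq:H}
\tr\binom\Omega R^{\!\T}H\binom\Omega R,\qquad H=\diag(I_{kp},0)+\frac1nZZ^\T .
\end{equation}
The subspace $\mathcal V=\{\binom\omega r:r-M^\T\omega\in{\rm range}\,J\}$ has codimension $d=k(m-1)$. Let the columns of $U$ form an orthonormal basis of $\mathcal V^\perp$. The only constraint on $\Omega,R$ is
\[
U^\T\binom\Omega R=\tilde\Y,\qquad\text{where}\quad\tilde\Y=-U^\T\binom0\Y\in\R^{d\times m}.
\]
The minimizer is then $\Theta\tilde\Y$, and
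\begin{equation}\label{eq:score}
g_i(\x)=\Y_a+\tilde\Y^\T s,\qquad s=\Theta^\T\z\in\R^d,\qquad\Theta=H^{-1}U(U^\T H^{-1}U)^{-1}.
\end{equation}
We call $s$ the \emph{normalized score}. It does not depend on the labels. It depends on the means only through $U$, which has norm one however large they are.

The deterministic equivalents are built from the nonnegative solution $\kappa$ of
\begin{equation}\label{eq:fp}
\kappa_a=\frac1n\tr S_a\bar Q_0,\qquad\bar Q_0=\Big(I_{kp}+\sum_a\delta_aS_a\Big)^{-1},\qquad\delta_a=\frac{c_a}{1+\kappa_a}.
\end{equation}
Let $\bar\Theta$ be defined as $\Theta$, with $H$ replaced by
\[
\bar H=\diag(I_{kp},0)+\sum_a\delta_a\CC_a=\diag(\bar Q_0^{-1},\mathcal D_\delta).
\]
The noise covariances $N_a\in\R^{d\times d}$ solve the linear system
\begin{equation}\label{eq:N}
N_a=\sum_{a'}\mathcal T_{aa'}\big(\bar\Theta^\T\CC_{a'}\bar\Theta+N_{a'}\big),\qquad\mathcal T_{aa'}=\frac{\delta_{a'}^2}{nc_{a'}}\tr(S_a\bar Q_0S_{a'}\bar Q_0).
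\end{equation}
Lemma~\ref{lem:eq} in the appendix shows that \eqref{eq:fp} and \eqref{eq:N} have unique solutions, and that $0\preceq N_a\preceq CI_d$. With $\xi\sim\mathcal N(0,I_d)$ independent of $\x$, the predicted scores are
\[
\bar s=\bar\Theta^\T\z+N_a^{\frac12}\xi,\qquad G_a=\Y_a+\tilde\Y^\T\bar s .
\]

\subsection{Classification score asymptotics}

Let $\sigma_a^2$ be the smallest eigenvalue of $N_a$, and set
\[
\varrho(q)=\min\Big\{\frac q{\sigma_a\sqrt n},\ \frac{q^{3/4}}{n^{1/4}}\Big\}.
\]

\begin{theorem}[Law of the score]\label{th:main}
Under Assumptions~\ref{ass:dist}--\ref{ass:rate}, the following holds for $2\le q\le n$.
\begin{enumerate}
\item[(i)] $\mathcal W_q(s,\bar s)\le C\varrho(q)$. Hence $\mathcal W_q(g_i(\x),G_a)\le C\|\tilde\Y\|\varrho(q)$, where $\|\tilde\Y\|\le\|\Y\|$.
\item[(ii)] Let $\rho=C\varrho(q)$. For each Borel set $B\subset\R^d$, with probability at least $1-2e^{-q}$,
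\[
\PP(s\in B\mid X)\le\PP(\bar s\in B^\rho)+3e^{-q},\qquad\PP(\bar s\in B)\le\PP(s\in B^\rho\mid X)+3e^{-q}.
\]
\item[(iii)] If Assumption~\ref{ass:nondeg} also holds, then $\sigma_a\ge c$, so that $\varrho(q)\le Cq/\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{app:main} of the appendix.\end{proof}

The additive error $e^{-q}$ can be made negligible compared with a small probability by increasing $q$. The displacement then grows only linearly in $q$, which leads to the relative estimate.

\begin{theorem}[Relative accuracy]\label{th:tail}
Under Assumptions~\ref{ass:dist}--\ref{ass:nondeg}, the following holds with probability at least $1-n^{-10}$. For every pair $a=(i,j)$, every label matrix $\Y$ and every union $B\subset\R^m$ of at most $m$ open or closed half-spaces such that $L=\log(e/\PP(G_a\in B))\le cn$,
\[
\Big|\log\frac{\PP(g_i(\x)\in B\mid X)}{\PP(G_a\in B)}\Big|\le C\,\frac{\sqrt L\,(L+\log n)}{\sqrt n}.
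\]
\end{theorem}
\begin{proof}See Section~\ref{app:tail} of the appendix, where Theorem~\ref{th:simple} is also deduced.\end{proof}

\begin{remark}[On universality]
The training laws enter $G_a$ only through their means and covariances. The test law enters through the $d$-dimensional projection $\bar\Theta^\T\z$. When this projection is Gaussian, so is $G_a$, and Theorem~\ref{th:main} yields a Gaussian limit as in \citet{tiomoko}. The mean and covariance are derived here from \eqref{eq:opt}; we do not rely on their formulas.
\end{remark}

\section{Applications}\label{sec:app}

In this section Assumptions~\ref{ass:dist}--\ref{ass:nondeg} hold, and we work on the event of Theorem~\ref{th:tail}.

\subsection{Hypothesis testing}

Take scalar labels with $\tilde\Y\neq0$, and let pair $a$ be the null hypothesis. The next statement is Theorem~\ref{th:tail} for a half-line.

\begin{corollary}[False alarm rate]
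Let $0<\eta\le\frac12$ and choose $\zeta$ so that $\PP(G_a>\zeta)=\eta$. The false alarm rate $\PP(g_i(\x)>\zeta\mid X)$ equals $\eta(1+o(1))$ if $\log(1/\eta)=o(n^{1/3})$, and $\eta^{1+o(1)}$ if $\log(1/\eta)=o(n)$. Both estimates are uniform in the labels.
\end{corollary}

\subsection{Multi-class classification}

In the one-hot and one-versus-all schemes, $\x$ is assigned to the largest entry of $g_i(\x)$, possibly after shifting and scaling the entries. The error region is a union of $m-1$ half-spaces, so Theorem~\ref{th:tail} applies. This includes labels optimized on the training set as in \citet{tiomoko}, the prediction being evaluated at the selected labels. For standard labels, the accuracy can be read from the distance between the means.

\begin{corollary}[Well separated classes]\label{cor:multi}
Take one-hot labels $\Y_{ij}=e_j$. For $a=(i,j)$, let $P_a$ and $\bar P_a$ be the actual and predicted misclassification probabilities, and let $\Delta_a=\min_{j'\ne j}\|\mu_{ij}-\mu_{ij'}\|$. If $\Delta_a\le c\sqrt n$, then
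\[
\big|\log(P_a/\bar P_a)\big|\le C(1+\Delta_a)(\Delta_a^2+\log n)/\sqrt n.
\]
In particular $P_a/\bar P_a\to1$ when $\Delta_a=o(n^{1/6})$.
\end{corollary}
The proof is in Section~\ref{app:tail}. By Proposition~\ref{prop:sharp}, the range $o(n^{1/6})$ is optimal.

\section{Concluding remarks}

Once the projection of the test datum is kept in the limit law, random matrix predictions for MTL-LSSVM remain accurate far into the tails, whatever the separation of the classes. Concentration alone guarantees the probabilities down to $e^{-o(n^{1/3})}$ and their exponents down to $e^{-o(n)}$, and no further.

Several questions are left open. We do not know whether the term $\log n$ in Theorem~\ref{th:tail} can be reduced; it only matters when $L\ll\log n$. Our predictions involve population quantities, and we have not studied how to estimate them with relative accuracy. Finally, the proofs use the exact leave-one-out formulas of the square loss.

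\appendix
\section{Proofs}

\subsection{Resolvent identities and concentration}\label{app:tools}

Let the columns of $U_0$ form an orthonormal basis of $\mathcal V$. To a positive definite matrix $H$ associate $\Theta$ as in \eqref{eq:score} and $Q=U_0(U_0^\T HU_0)^{-1}U_0^\T$. The matrix $\Theta$ is characterized by $U^\T\Theta=I_d$ and $U_0^\T H\Theta=0$, which are the optimality conditions for \eqref{eq:H}. Hence $\Theta=U-QHU$. Moreover $\|Q\|\le\|H^{-1}\|$, the matrix $H^{-1}-Q$ has rank $d$, and $QH$ is the identity on $\mathcal V$. For two matrices $H,H'$ it follows that
\begin{equation}\label{eq:res}
\Theta'-\Theta=Q(H-H')\Theta',\qquad Q'-Q=Q(H-H')Q'.
\end{equation}
In particular, if $H'=H\pm uu^\T/n$, then
\begin{equation}\label{eq:rank1}
\Theta'=\Theta\mp\frac{Quu^\T\Theta/n}{1\pm u^\T Qu/n},\qquad Q'=Q\mp\frac{Quu^\T Q/n}{1\pm u^\T Qu/n}.
\end{equation}
We write $\bar Q$ for the matrix associated with $\bar H$. Subscripts $-l$ and $-ll'$ indicate that the corresponding columns of $Z$ are removed from $H$.

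A random vector $\Xi$ is called \emph{concentrated up to order $q_0$} if $\|f(\Xi)-\E f(\Xi)\|_q\le C\sqrt q$ for all $1$-Lipschitz $f$ and $1\le q\le q_0$. By Assumption~\ref{ass:dist} and $\|\Phi_i\|\le C$, the matrix $Z$ and its columns are concentrated up to any order. So is a bounded number of independent copies of them, by conditioning on one copy at a time. In particular, for deterministic $v$,
\begin{equation}\label{eq:linear}
\|v^\T z_l\|_q\le C\sqrt q\,\|v\|,\qquad\text{and hence}\quad\|\CC_a\|\le C.
\end{equation}
Let $\mathring Z=[\mathring z_1,\ldots,\mathring z_n]$ be the upper, centered block of $Z$. For unit vectors $v,w$ we have $\|v^\T\mathring Zw\|_q\le C\sqrt q$. Taking $\frac14$-nets of the two spheres gives $\|\mathring Z\|_q\le C\,9^{(kp+n)/q}\sqrt q$, so that $\|Z\|_q\le C\sqrt{n+q}$ for all $q\ge1$.

Let $\Lambda$ be one plus $n^{-1/2}$ times the sum of the norms of the data matrices and the test vector under consideration. We call a quantity \emph{tame} if it is bounded by $C\Lambda^C$ for all values of the upper blocks. A tame quantity has $L^q$ norm at most $C$ for $q\le4n$.

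For $\theta=\binom\omega r$ we have $\theta^\T H\theta=\|\omega\|^2+\|Z^\T\theta\|^2/n$ and $\|Z^\T\theta\|\ge c\sqrt n\|r\|-\|Z\|\|\omega\|$. Thus $\|H^{-1}\|\le C\Lambda^2$, and $\|Q\|$, $\|\Theta\|$ are tame. The same holds with one or two columns removed.

The next lemma is a variant of the concentration of products in \citet{louart21}.

\begin{lemma}\label{lem:conc}
Let $\Xi$ be concentrated up to order $2q$, and suppose that $|f(u)-f(u')|\le(\ell(u)+\ell(u'))\|u-u'\|$ on its support, with $\ell\ge0$. Then $\|f(\Xi)-\E f(\Xi)\|_q\le C\sqrt q\,\|\ell(\Xi)\|_{2q}$.
\end{lemma}
\begin{proof}
Let $f_0$ be a median of $f(\Xi)$. The set $\mathcal S=\{f\le f_0,\ \ell\le4\E\ell(\Xi)\}$ has probability at least $\frac14$. The distance to $\mathcal S$ is $1$-Lipschitz and vanishes on $\mathcal S$. Its mean is therefore at most $C$, and its $L^{2q}$ norm at most $C\sqrt q$. Since $(f(\Xi)-f_0)_+\le(\ell(\Xi)+4\E\ell(\Xi))\dist(\Xi,\mathcal S)$, the Cauchy--Schwarz inequality bounds the positive part. The negative part is treated in the same way, and replacing $f_0$ by the mean costs a factor $2$.
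\end{proof}

Taking $\ell(u)=\|B\|\|u\|$ gives, for a deterministic matrix $B$ and $q\le n$,
\begin{equation}\label{eq:quad}
\|z_l^\T Bz_l-\tr B\CC_{a(l)}\|_q\le C\sqrt{qn}\,\|B\|.
\end{equation}
By \eqref{eq:res}, $\sqrt n\,\|\Theta(Z)-\Theta(Z')\|_F$ is at most a tame multiple of $\|Z-Z'\|_F$. Lemma~\ref{lem:conc} then shows that
\begin{equation}\label{eq:conctheta}
\sqrt n\,\Theta\ \text{ is concentrated up to order }2n.
\end{equation}

\subsection{Calculus of deterministic equivalents}

The leave-one-out method used here is classical; see \citet{louart18} for concentrated data. We give the details because we need a rate that is uniform in $U$. Set $\Delta=\Theta-\E\Theta$ and $\hat N_a=\E\Delta^\T\CC_a\Delta$.

\begin{lemma}[Deterministic equivalents]\label{lem:eq}
Under Assumptions~\ref{ass:dist}--\ref{ass:rate}, equations \eqref{eq:fp} and \eqref{eq:N} have unique solutions, $0\preceq N_a\preceq CI_d$, and
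\[
\|\E\Theta-\bar\Theta\|+\|\hat N_a-N_a\|\le C/\sqrt n.
\]
Under Assumption~\ref{ass:nondeg}, moreover, $N_a\succeq cI_d$.
\end{lemma}

In the proof, $\OO(u)$ denotes a quantity whose $L^q$ norm is at most $C_qu$ for each fixed $q$, uniformly in the indices. We abbreviate $\kappa_{a(l)},\CC_{a(l)},S_{a(l)}$ to $\kappa_l,\CC_l,S_l$.

\paragraph{The fixed point.}
View $\delta$, $\bar Q_0$ and $\mathcal T$ as functions of $\kappa\in[0,\infty)^{km}$, and let $\Psi_a(\kappa)=\frac1n\tr S_a\bar Q_0\in[0,C]$. Then $\partial\Psi_a/\partial\kappa_{a'}=\mathcal T_{aa'}\ge0$, and
\[
\sum_{a'}\mathcal T_{aa'}(1+\kappa_{a'})=\frac1n\tr S_a(\bar Q_0-\bar Q_0^2)\le\Psi_a\le(1-c)(1+\Psi_a).
\]
In the coordinates $\log(1+\kappa_a)$, the map $\Psi$ is thus a contraction of ratio $1-c$ for the sup norm. It has a unique fixed point. At this point the same inequality shows that $(I-\mathcal T)^{-1}=\sum_{t\ge0}\mathcal T^t$ has bounded nonnegative entries. The spectrum of $\bar H$ lies in $[c,C]$, so $\bar Q$ and $\bar\Theta$ are bounded. This proves the claims on \eqref{eq:fp} and \eqref{eq:N}.

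Let $Q_0=(I_{kp}+\mathring Z\mathring Z^\T/n)^{-1}$ and $\hat\kappa_a=\frac1n\E\tr S_aQ_0$. Changing one column changes $\frac1n\tr S_aQ_0$ by at most $C/n$, so this trace is $\hat\kappa_a+\OO(n^{-1/2})$ by the bounded differences inequality. The matrices $Q_{-l}$, $\diag(Q_{0,-l},0)$ and $\diag(Q_0,0)$ have tame norms. By the Schur complement formula they differ by matrices of bounded rank. Hence, by \eqref{eq:quad}, both $z_l^\T Q_{-l}z_l/n$ and $\mathring z_l^\T Q_{0,-l}\mathring z_l/n$ equal $\hat\kappa_l+\OO(n^{-1/2})$.

With $\hat Q=\bar Q_0(\hat\kappa)$, the resolvent identity gives
\[
\hat\kappa_a-\Psi_a(\hat\kappa)=\frac1{n^2}\sum_l\E\Big[\frac{\tr(S_aQ_0S_l\hat Q)}{1+\hat\kappa_l}-\frac{\mathring z_l^\T\hat QS_aQ_{0,-l}\mathring z_l}{1+\mathring z_l^\T Q_{0,-l}\mathring z_l/n}\Big].
\]
Each bracket is $\OO(\sqrt n)$ by \eqref{eq:quad}. Since $\Psi$ is a contraction, $\|\hat\kappa-\kappa\|\le C/\sqrt n$. Therefore
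\begin{equation}\label{eq:leverage}
z_l^\T Q_{-l}z_l/n=\kappa_l+\OO(n^{-1/2}).
\end{equation}

\paragraph{First order equivalent.}
By independence and \eqref{eq:linear}, $z_l^\T\Theta_{-l}=\OO(1)$. Equations \eqref{eq:rank1} and \eqref{eq:leverage} then give
\[
\Theta-\Theta_{-l}=\OO(n^{-1/2}),\qquad z_l^\T\Theta=\frac{z_l^\T\Theta_{-l}}{1+\kappa_l}+u_l^\T,\qquad u_l=\OO(n^{-1/2}).
\]
Note that $\|\frac1n\sum_lz_lu_l^\T\|\le\frac1n\|Z\|(\sum_l\|u_l\|^2)^{1/2}=\OO(n^{-1/2})$. Put $E_l=z_lz_l^\T-\CC_l$. From \eqref{eq:res},
\begin{equation}\label{eq:expansion}
\Theta-\bar\Theta=\frac1n\sum_l\bar Q\Big(\frac{\CC_l}{1+\kappa_l}-z_lz_l^\T\Big)\Theta=-\frac1n\sum_l\frac{\bar QE_l\Theta_{-l}}{1+\kappa_l}+\OO(n^{-1/2}).
\end{equation}
The last sum is centered, whence $\|\E\Theta-\bar\Theta\|\le C/\sqrt n$.

\paragraph{Second order equivalent.}
Let $B=\bar Q\CC_a\bar Q$. Since $\Delta=\OO(1)$, equation \eqref{eq:expansion} gives
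\[
\hat N_a=\frac1{n^2}\sum_{l,l'}\frac{\E[\Theta_{-l}^\T E_lBE_{l'}\Theta_{-l'}]}{(1+\kappa_l)(1+\kappa_{l'})}+\OO(n^{-1/2}).
\]
For $l\ne l'$, write $\Theta_{-l}=\Theta_{-ll'}+\Upsilon$ and $\Theta_{-l'}=\Theta_{-ll'}+\Upsilon'$. The term $\Theta_{-ll'}^\T E_lBE_{l'}\Theta_{-l'}$ is centered with respect to $z_{l'}$, and $\Upsilon^\T E_lBE_{l'}\Theta_{-ll'}$ is centered with respect to $z_l$. There remains $\E[\Upsilon^\T E_lBE_{l'}\Upsilon']$. The matrices $\Upsilon,\Upsilon'$ are $\OO(n^{-1/2})$ and are independent of $z_l,z_{l'}$ respectively. So $\Upsilon^\T z_l$ and $z_{l'}^\T\Upsilon'$ are $\OO(n^{-1/2})$ too. As $z_l$, $z_{l'}$ and $z_l^\T Bz_{l'}$ are $\OO(\sqrt n)$, the four terms obtained by expanding $E_l$ and $E_{l'}$ are $\OO(n^{-1/2})$.

For $l=l'$, by \eqref{eq:quad} the expectation is $\tr(B\CC_l)\,\E[\Theta_{-l}^\T\CC_l\Theta_{-l}]+\OO(\sqrt n)$. Here $\tr B\CC_l=\tr(S_a\bar Q_0S_l\bar Q_0)+\OO(1)$, because $\bar Q-\diag(\bar Q_0,0)$ has bounded rank and norm. Also $\E[\Theta_{-l}^\T\CC_l\Theta_{-l}]=\bar\Theta^\T\CC_l\bar\Theta+\hat N_{a(l)}+\OO(n^{-1/2})$. So $\hat N$ solves \eqref{eq:N} up to $C/\sqrt n$. The bound on $(I-\mathcal T)^{-1}$ gives $\|\hat N_a-N_a\|\le C/\sqrt n$.

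\paragraph{Nondegeneracy.}
Suppose that Assumption~\ref{ass:nondeg} holds. Then $\mathcal T_{aa'}\ge\frac cn\|\Phi_i^\T\bar Q_0\Phi_{i'}\|_F^2$, where $i,i'$ are the tasks of $a,a'$. The matrix $\Phi_i^\T\bar Q_0\Phi_{i'}$ is the $(i,i')$ block of the inverse of
\[
\frac{kp}nA^{-1}+\diag\Big(\sum_j\delta_{ij}\Sigma_{ij}\Big)_{i\le k}=\diag(B_i)_{i\le k}-uu^\T\otimes I_p.
\]
This decomposition is the Sherman--Morrison formula for $A^{-1}$; it has $cI_p\preceq B_i\preceq CI_p$ and $u_i\asymp1$. By the Woodbury identity, the block equals
\[
1_{i=i'}B_i^{-1}+u_iu_{i'}B_i^{-1}\Big(I_p-\sum_tu_t^2B_t^{-1}\Big)^{-1}B_{i'}^{-1}.
\]
The matrix in parentheses is positive definite and at most $I_p$. All singular values of the block are therefore at least $c$, and $\mathcal T_{aa'}\ge c$. Finally $\sum_a\CC_a\succeq cI$, and $\bar\Theta^\T\bar\Theta\succeq I_d$ since $U^\T\bar\Theta=I_d$. So \eqref{eq:N} gives $N_a\succeq cI_d$. This proves Lemma~\ref{lem:eq}, and with it Theorem~\ref{th:main}(iii).\qed

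\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsubsection{Joint concentration of the leave-one-out quantities}

Let $Z'=[z_1',\ldots,z_n']$ have the same lower block as $Z$. With $Q_{-l},\Theta_{-l}$ computed from $Z$, define
\[
\alpha_l(Z,Z')=\frac{\z^\T Q_{-l}z_l'/\sqrt n}{1+z_l'^\T Q_{-l}z_l'/n},\qquad\beta_l(Z,Z')=\Theta_{-l}^\T z_l'.
\]
These do not depend on column $l$ of their first argument. Let $f_l(Z;z_l')$ be the normalized score obtained when that column is replaced by $z_l'$. By \eqref{eq:rank1},
\begin{equation}\label{eq:loo}
f_l(Z;z_l')=\Theta_{-l}^\T\z-\alpha_l\beta_l/\sqrt n.
\end{equation}

\begin{lemma}\label{lem:loo}
The differential of $(\mathring Z,\mathring Z',\z)\mapsto(\alpha_l,\beta_l)_{l\le n}\in\R^{n(1+d)}$ has tame norm.
\end{lemma}
\begin{proof}
Consider functions $v$ with values in $\R^n$. Say that $v$ is of type I if $\|v\|/\sqrt n$ and $\|{\rm d}v\|$ are tame, and of type II if $\max_l|v_l|$ and $\sqrt n\|{\rm d}v\|$ are tame. By the product rule, multiplying entrywise by a function of type II preserves each type. The entrywise inverse of a function of type II is of type II if its entries are tame.

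By \eqref{eq:res}, the differentials of $\sqrt nQ$ and $\sqrt n\Theta$ are tame for the Frobenius norm. Hence $Z^\T Q\z/\sqrt n$, $Z'^\T Q\z/\sqrt n$ and the columns of $Z^\T\Theta$ and $Z'^\T\Theta$ are of type I. The diagonals of $Z^\T QZ/n$, $Z^\T QZ'/n$ and $Z'^\T QZ'/n$ are of type II. So are
\[
\pi_l=z_l^\T Qz_l'/n\qquad\text{and}\qquad\omega_l=(1-z_l^\T Qz_l/n)^{-1}=1+z_l^\T Q_{-l}z_l/n.
\]
Equation \eqref{eq:rank1} gives
\[
\beta_l=\Theta^\T z_l'+\omega_l\pi_l\,\Theta^\T z_l,\qquad\alpha_l=\frac{(\z^\T Qz_l'+\omega_l\pi_l\,\z^\T Qz_l)/\sqrt n}{1+z_l'^\T Qz_l'/n+\omega_l\pi_l^2}.
\]
The denominator is at least one. Thus $(\alpha_l)_l$ and the $d$ components of $(\beta_l)_l$ are of type I.
\end{proof}

\subsubsection{Approximate Gaussian integration by parts}

Fix $2\le q\le n$ and let $q'=q/(q-1)$. Write $s=s_0+F$, with $s_0=(\E\Theta)^\T\z$ and $F=\Delta^\T\z$.

\begin{lemma}\label{lem:stein}
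Let $\vartheta\in[0,1]$, let $\Gamma\succeq\tau I_d$ with $\tau>0$, and let $\psi:\R^d\to\R^d$ be bounded and Borel. Put $\phi(y)=\E_\xi\,\psi(s_0+\vartheta y+\Gamma^{1/2}\xi)$, with Jacobian $\nabla\phi$. Then
\[
\big|\E[F^\T\phi(F)-\langle N_a,\nabla\phi(F)\rangle]\big|\le C\Big(\frac q{\sqrt n}+\frac q{\sqrt{n\tau}}+\frac{q^{3/2}}{n\tau^{3/2}}\Big)\big\|\psi(s_0+\vartheta F+\Gamma^{\frac12}\xi)\big\|_{q'}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: derivatives of $\phi$.} Let $\varepsilon=\sqrt{\tau/q}$ and $\bar\psi=(\E_\xi\|\psi(s_0+\vartheta F+\Gamma^{1/2}\xi)\|^{q'})^{1/q'}$. For $D\in\R^d$ put $u=\vartheta\Gamma^{-1/2}D$, so that $\sqrt q\|u\|\le\|D\|/\varepsilon$. Shifting $\xi$ gives
\[
\phi(F-tD)=\E_\xi\big[\psi(s_0+\vartheta F+\Gamma^{\frac12}\xi)\,e^{h(t)}\big],\qquad h(t)=-tu^\T\xi-t^2\|u\|^2/2.
\]
If $\|D\|\le2\varepsilon$ and $t\in[0,1]$, then $\|e^{h}\|_{2q}\le e^4$ and $\|h'\|_{6q}\le C\sqrt q\|u\|$, the norms being taken in $\xi$. Since $(e^h)'''=(h'^3-3\|u\|^2h')e^h$, H\"older's inequality yields, for such $D$ and $t$,
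\begin{equation}\label{eq:deriv}
\|\phi(F)\|\le\bar\psi,\qquad\|\nabla\phi(F)\|\le C\bar\psi/\varepsilon,\qquad\|\partial_t^3\phi(F-tD)\|\le C\bar\psi\,(\|D\|/\varepsilon)^3.
\end{equation}

\emph{Step 2: resampling.} Let $Z',Z''$ be independent copies of $Z$. Independently, draw $\theta$ uniformly in $[0,1]$, and then a set $\mathcal I\subset\{1,\ldots,n\}$ containing each index independently with probability $\theta$. Let $Z^{\mathcal I}$ be $Z$ with the columns in $\mathcal I$ taken from $Z''$. Define
\[
D_l=f_l(Z;z_l)-f_l(Z;z_l'),\qquad\tilde D_l=f_l(Z^{\mathcal I};z_l)-f_l(Z^{\mathcal I};z_l').
\]
Put $\varphi(\mathcal I)=\E_{Z''}[\Theta(Z^{\mathcal I})^\T\z]$. The average of $\tilde D_l$ over $Z',Z''$ is $\varphi(\mathcal I\setminus\{l\})-\varphi(\mathcal I\cup\{l\})$. Summing over $l$ and averaging over $\mathcal I$ at fixed $\theta$ gives $-\frac{\rm d}{{\rm d}\theta}\E_{\mathcal I}\varphi(\mathcal I)$. Integrating in $\theta$, we obtain the identity of \citet{chatterjee} in the form
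\begin{equation}\label{eq:chatterjee}
\sum_l\E[\tilde D_l\mid Z,\z]=\varphi(\emptyset)-\varphi(\{1,\ldots,n\})=F.
\end{equation}

Let $\Xi_l\in\R^{4(1+d)}$ gather the pairs $(\alpha_l,\beta_l)$ evaluated at $(Z,Z)$, $(Z,Z')$, $(Z^{\mathcal I},Z)$ and $(Z^{\mathcal I},Z')$. We use four properties.
\begin{enumerate}
\item[(a)] By \eqref{eq:loo}, the entries of $\sqrt nD_l$ and $\sqrt n\tilde D_l$ are fixed quadratic forms of $\Xi_l$, and both vectors have norm at most $\|\Xi_l\|^2/2$.
\item[(b)] Exchanging $z_l$ and $z_l'$ preserves the joint law and $\|\Xi_l\|$. It maps $(F,D_l,\tilde D_l)$ to $(F-D_l,-D_l,-\tilde D_l)$.
\item[(c)] $\E[\|\Xi_l\|^8\mid\mathcal I]\le C$. Indeed, in each of the four pairs the inserted column is independent of $\z,Q_{-l},\Theta_{-l}$, so that \eqref{eq:linear} applies.
\item[(d)] Given $\mathcal I$, the vector $\Xi=(\Xi_l)_{l\le n}$ is concentrated up to order $2n$. Indeed $\Lambda$ is convex and $\|Z^{\mathcal I}\|\le\|Z\|+\|Z''\|$. By Lemma~\ref{lem:loo}, any $1$-Lipschitz function of $\Xi$, seen as a function of $(Z,Z',Z'',\z)$, thus satisfies the hypothesis of Lemma~\ref{lem:conc} with a tame $\ell$.
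\end{enumerate}

\emph{Step 3: truncation.} Let $r^2=\varepsilon\sqrt n$ and $\chi_l=\min\{1,(2-\|\Xi_l\|/r)_+\}$. If $\chi_l\ne0$, then $\|D_l\|\le2\varepsilon$ by (a). By \eqref{eq:chatterjee} and (b),
\[
\E F^\T\phi(F)=\sum_l\E[(1-\chi_l)\tilde D_l^\T\phi(F)]+\frac12\sum_l\E\big[\chi_l\tilde D_l^\T(\phi(F)-\phi(F-D_l))\big].
\]
The trapezoidal rule gives
\[
\phi(F)-\phi(F-D_l)=\frac{\nabla\phi(F)+\nabla\phi(F-D_l)}2D_l+\frac12\int_0^1t(1-t)\,\partial_t^3\phi(F-tD_l)\,{\rm d}t.
\]
By (b), the two gradient terms contribute equally. Define
\[
T=\frac12\sum_l\chi_l\tilde D_lD_l^\T,\qquad\mathcal K=\frac1{\sqrt n}\sum_l\|\Xi_l\|^2\min\{1,\|\Xi_l\|/r\}^6.
\]
Both $1-\chi_l$ and $\chi_l(\|D_l\|/\varepsilon)^3$ are at most $C\min\{1,\|\Xi_l\|/r\}^6$. So \eqref{eq:deriv} shows that $\E F^\T\phi(F)$ is within $C\,\E[\mathcal K\bar\psi]$ of $\E\langle T,\nabla\phi(F)\rangle$. As $\nabla\phi(F)$ does not depend on $\mathcal I$, we may replace $T$ by its average $\bar T$ over $\mathcal I$. H\"older's inequality then gives
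\begin{equation}\label{eq:holder}
\big|\E[F^\T\phi(F)-\langle N_a,\nabla\phi(F)\rangle]\big|\le C\big(\|\mathcal K\|_q+\varepsilon^{-1}\|\bar T-N_a\|_q\big)\|\bar\psi\|_{q'}.
\end{equation}

\emph{Step 4: moments.} We first work given $\mathcal I$. The map $t\mapsto t\min\{1,t/r\}^3$ is $4$-Lipschitz on $[0,\infty)$, so $(\sqrt n\mathcal K)^{1/2}$ is a $4$-Lipschitz function of $\Xi$. Its second moment is at most $Cnr^{-6}$ by (c). Hence (d) gives
\[
\|\mathcal K\|_q\le\frac C{\sqrt n}(nr^{-6}+q)=C\Big(\frac1{n\varepsilon^3}+\frac q{\sqrt n}\Big).
\]
By (a), each entry of $nT$ is a sum over $l$ of $\chi_l$ times a homogeneous quartic polynomial in $\Xi_l$. The gradient of this summand is bounded by $C\min\{\|\Xi_l\|,r\}^3$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:conc} applies with
\[
\ell(\Xi)=C\Big(\sum_l\min\{\|\Xi_l\|,r\}^6\Big)^{1/2}.
\]
This function is $Cr^2$-Lipschitz and has second moment at most $Cn$. Thus $\|\ell(\Xi)\|_{2q}\le C(\sqrt n+r^2\sqrt q)$. Averaging over $\mathcal I$ with Minkowski's inequality,
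\[
\|\bar T-\E T\|_q\le C\big(\sqrt{q/n}+\varepsilon q/\sqrt n\big).
\]
Finally, (b) and \eqref{eq:chatterjee} give $\frac12\sum_l\E\tilde D_lD_l^\T=\sum_l\E\tilde D_lF^\T=\E FF^\T=\hat N_a$. Therefore, by (a) and (c),
\[
\|\E T-\hat N_a\|\le\frac1n\sum_l\E\big[\|\Xi_l\|^41_{\|\Xi_l\|>r}\big]\le\frac C{r^4}=\frac C{n\varepsilon^2}.
\]
Insert these three bounds and Lemma~\ref{lem:eq} into \eqref{eq:holder}, and recall that $\varepsilon=\sqrt{\tau/q}$.
\end{proof}

\subsubsection{The Wasserstein bound}

We use the following consequence of \citet[Theorem~8.3.1]{ags}. Let $(y_t)_{t_0\le t\le t_1}$ be a random $C^1$ path in $\R^d$, with $\sup_t(\|y_t\|+\|\dot y_t\|)\in L^q$. Its laws solve the continuity equation with velocity $\E[\dot y_t\mid y_t]$, and so
\[
\mathcal W_q(y_{t_0},y_{t_1})\le\int_{t_0}^{t_1}\big\|\E[\dot y_t\mid y_t]\big\|_q\,{\rm d}t.
\]
Let $h>0$ solve $h(h+\sigma_a)=\sqrt{q/n}$. Then $h\sqrt q\le\varrho(q)$. Also $q/\sqrt n\le Ch\sqrt q$, because $h\le1$ and $\sigma_a\le C$. With independent standard Gaussian vectors $\xi,\xi'$, take
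\[
y_t=s_0+F\cos t+N_a^{\frac12}\xi\sin t+h\xi',\qquad0\le t\le\pi/2.
\]
For bounded Borel $\psi$, define $\phi$ as in Lemma~\ref{lem:stein} with $\vartheta=\cos t$ and $\Gamma=h^2I_d+N_a\sin^2t$. We may take $\tau=\tau_t=h^2+\sigma_a^2\sin^2t$. Integrating over $\xi'$, and then by parts in $\xi$, gives
\[
\E[\dot y_t^\T\psi(y_t)]=-\sin t\ \E[F^\T\phi(F)-\langle N_a,\nabla\phi(F)\rangle].
\]
By Lemma~\ref{lem:stein} and the duality of $L^q$ and $L^{q'}$,
\begin{align*}
\mathcal W_q(y_0,y_{\pi/2})&\le C\int_0^{\pi/2}\Big(\frac q{\sqrt n}+\frac q{\sqrt{n\tau_t}}+\frac{q^{3/2}}{n\tau_t^{3/2}}\Big)\sin t\,{\rm d}t\\
&\le C\Big(\frac q{\sqrt n}+\frac q{\sqrt n(h+\sigma_a)}+\frac{q^{3/2}}{nh(h+\sigma_a)^2}\Big)\le Ch\sqrt q.
\end{align*}
Removing $h\xi'$ at both ends costs $Ch\sqrt q$. Replacing $s_0$ by $\bar\Theta^\T\z$ at $t=\pi/2$ costs $C\sqrt{q/n}$, by Lemma~\ref{lem:eq} and \eqref{eq:linear}. This proves (i).

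\subsubsection{Conditioning on the training set}

As in the study of typical projections by \citet{sudakov}, concentration turns the averaged statement into a conditional one. For a deterministic matrix $\Theta'$, let $\nu_{\Theta'}$ be the law of $\Theta'^\T\z$, and let $\nu=\E\nu_\Theta$ be the law of $s$. Put $\rho_1=C_1q/\sqrt n$ and
\[
\mathcal S=\{\Theta':\nu_{\Theta'}(B)>\nu(B^{\rho_1})+2e^{-q}\}.
\]
Suppose that $\PP(\Theta\in\mathcal S)>e^{-q}$. By \eqref{eq:conctheta} and Markov's inequality, $\dist(\Theta,\mathcal S)$ is within $C\sqrt{q/n}$ of its mean with probability at least $1-e^{-q}$. This event meets $\{\Theta\in\mathcal S\}$, so the mean is at most $C\sqrt{q/n}$.

With probability at least $1-e^{-q}$, there is thus $\Theta'\in\mathcal S$ with $\|\Theta-\Theta'\|_F\le3C\sqrt{q/n}$. For $C_1$ large, \eqref{eq:linear} gives $\PP_\z(\|(\Theta-\Theta')^\T\z\|\ge\rho_1)\le e^{-q}$, and then
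\[
\nu_\Theta(B^{\rho_1})\ge\nu_{\Theta'}(B)-e^{-q}>\nu(B^{\rho_1})+e^{-q}.
\]
The right side is in particular less than one. Taking expectations yields
\[
\nu(B^{\rho_1})>(1-e^{-q})(\nu(B^{\rho_1})+e^{-q})\ge\nu(B^{\rho_1}),
\]
a contradiction. Hence $\nu_\Theta(B)\le\nu(B^{\rho_1})+2e^{-q}$ with probability at least $1-e^{-q}$.

By (i) and Markov's inequality, $\nu(B^{\rho_1})\le\PP(\bar s\in B^\rho)+e^{-q}$ with $\rho=C\varrho(q)$. This gives the first inequality of (ii). The second is the first applied to the complement of $B^\rho$, whose $\rho$-neighborhood does not meet $B$.\qed

\subsection{Proof of Theorem~\ref{th:tail}}\label{app:tail}

The preimage of a half-space under $s\mapsto\Y_a+\tilde\Y^\T s$ is a half-space, empty, or all of $\R^d$. It thus suffices to compare $s$ and $\bar s$ on all sets
\[
B=\bigcup_{j\le m}\{y\in\R^d:u_j^\T y>t_j\},\qquad\|u_j\|=1,
\]
where some inequalities may be non-strict. Let $B_t$ be obtained by replacing each $t_j$ by $t_j-t$, and let $\pi(t)=\PP(\bar s\in B_t)$.

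\paragraph{Uniformity.}
With probability at least $1-e^{-n}$ we have $\|\Theta\|\le C$. On this event, \eqref{eq:linear} gives $\PP(\|s\|>n\mid X)\le e^{-n}$. Likewise $\PP(\|\bar s\|>n)\le e^{-n}$.

Consider the unions of $m$ open half-spaces with normals in an $n^{-2}$-net of the sphere and thresholds in $n^{-1}\mathbb Z\cap[-4n,4n]$. There are at most $n^C$ of them. For $C_0$ large, with probability at least $1-n^{-10}$, we have $\|\Theta\|\le C$ and Theorem~\ref{th:main}(ii) holds for all these sets, all pairs $a$ and all integers $q\in[C_0\log n,n]$. We work on this event.

Given $B$, clip its thresholds to $[-3n,3n]$, then round normals and thresholds to obtain a set $B'$ of the finite family. Inside the ball of radius $n$,
\[
B'_{t-3/n}\subset B_t\subset B'_{t+3/n}\qquad\text{for }|t|\le n/2.
\]
Round the displacement $\rho$ of Theorem~\ref{th:main}(ii) up to a multiple of $1/n$. Apply its first inequality to $B'_{3/n}$ and its second to $B'_{-\rho-3/n}$. With $\rho'=\rho+6/n\le Cq/\sqrt n$, we get
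\begin{equation}\label{eq:sandwich}
\pi(-\rho')-5e^{-q}\le\PP(s\in B\mid X)\le\pi(\rho')+5e^{-q}.
\end{equation}

\paragraph{Regularity of the prediction.}
The function $I(x)=x\sqrt{\log(e/x)}$ is increasing and concave on $(0,1]$. The Mills ratio bound $|\mathcal Q'(t)|\le C(1+t_+)\mathcal Q(t)$ gives $|\mathcal Q'|\le CI(\mathcal Q)$. The probability of the $j$-th half-space of $B_t$ is
\[
\pi_j(t)=\E\,\mathcal Q\Big(\frac{t_j-t-u_j^\T\bar\Theta^\T\z}{(u_j^\T N_au_j)^{1/2}}\Big).
\]
Since $N_a\succeq cI_d$, Jensen's inequality gives $\pi_j'\le CI(\pi_j)\le CI(\pi)$. The increments of $\pi$ are at most the sum of those of the $\pi_j$. So $\pi$ is Lipschitz, with $0\le\pi'\le CI(\pi)$ almost everywhere. Consequently $t\mapsto\sqrt{\log(e/\pi(t))}$ is $C_2$-Lipschitz, for a constant $C_2$.

\paragraph{Choice of $q$.}
Take $q=\lceil4L+C_0\log n\rceil$. If $1\le L\le cn$ with $c$ small, then $q\le n$ and $C_2\rho'\le\sqrt L$. Hence
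\[
\Big|\log\frac{\pi(\pm\rho')}{\pi(0)}\Big|\le3C_2\rho'\sqrt L\le C\,\frac{\sqrt L(L+\log n)}{\sqrt n},\qquad\pi(\pm\rho')\ge e^{1-4L}.
\]
The second bound gives $5e^{-q}\le\pi(\pm\rho')/n$. The theorem now follows from \eqref{eq:sandwich}.\qed

\paragraph{Particular case (Theorem~\ref{th:simple}).}
Put $\delta_i=\delta_{i1}+\delta_{i2}$. Then $\Phi_i^\T\bar Q_0\Phi_{i'}=\mathcal A_{ii'}I_p$ and $\kappa_{ij}=\frac pn\mathcal A_{ii}$. The vector $\bar\Theta\tilde\Y=\binom{\bar\Omega}{\bar R}$ is obtained by minimizing
\[
\Omega^\T\bar Q_0^{-1}\Omega+\sum_i\delta_i\big[(y_i-\Omega^\T\Phi_i\mu_i)^2+b_i^2\big].
\]
So $b=0$ and $\bar\Omega=\bar Q_0\sum_i\delta_ir_i\Phi_i\mu_i$, where $r_i=y_i-\bar\Omega^\T\Phi_i\mu_i=\bar R_{i1}=-\bar R_{i2}$. This gives the stated formulas for $r$ and $\bar w_i=\Phi_i^\T\bar\Omega$. Equation \eqref{eq:N} gives the system \eqref{eq:simple} for $v_i=\tilde\Y^\T N_{ij}\tilde\Y$. If $y\ne0$, then $\tilde\Y\ne0$ and $v_i>0$.\qed

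\paragraph{Proof of Corollary~\ref{cor:multi}.}
Let $j'$ attain the minimum in $\Delta_a$, and let $\tilde y=\tilde\Y(e_j-e_{j'})$. The vector $U\tilde y=\binom\omega r$ satisfies the constraint for the labels $\Y(e_j-e_{j'})$. Hence $r_{ij}-r_{ij'}=\omega^\T\Phi_i(\mu_{ij}-\mu_{ij'})-2$, which forces $\|\tilde y\|\ge c/(1+\Delta_a)$. The predicted error event contains $\{1+\tilde y^\T\bar s<0\}$. As $\|\bar\Theta^\T\z\|\le C$ with probability at least $\frac12$, we get $\bar P_a\ge\frac12\mathcal Q(C(1+\Delta_a))$. So $L\le C(1+\Delta_a^2)$ in Theorem~\ref{th:tail}.\qed

\subsection{Proof of Propositions~\ref{prop:nongauss}--\ref{prop:sharp}}

In both examples the formulas of Section~\ref{sec:simple} give $\delta=\mathcal A=(\sqrt5-1)/2$ and $\bar w_1=we_1$, with
\[
r=\frac1{1+\delta^2\mu^2},\qquad w=\delta^2\mu r\asymp\frac1\mu,\qquad v=\frac{\delta^4(w^2+r^2)}{1-\delta^4}\asymp\frac1{\mu^2}.
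\]
The predicted score is $G=-\mu w+w\epsilon_1+\sqrt v\,\xi$. Here $d=1$, and $|\tilde\Y|\asymp\|\bar\Theta\tilde\Y\|=(w^2+2r^2)^{1/2}\asymp1/\mu$.

\subsubsection{Non-Gaussian scores}

The noise is a Lipschitz image of a standard Gaussian vector, so the assumptions hold. For $\mu=1$ the law of $G$ does not depend on $n$, and its fourth cumulant is $-\frac65w^4\ne0$. Theorem~\ref{th:main}(i) concludes.\qed

\subsubsection{Optimality}

Let $\xi_1\sim\mathcal N(0,1)$ and $\xi'\sim\mathcal N(0,I_{n-1})$ be independent. Let ${\rm cl}$ be the projection onto $[-1,1]$, and $\Pi$ the projection onto the ball of radius $2\sqrt n$. Define
\[
\epsilon=\Big(\xi_1,\ \varsigma\big(1+\tfrac12{\rm cl}(\xi_1/\sqrt n)\big)\Pi(\xi')\Big),
\]
where $\varsigma=1+O(1/n)$ is chosen so that the covariance is $I_p$. This is a Lipschitz function of $(\xi_1,\xi')$ with an absolute constant, so the assumptions hold. The predicted error is $\bar P(0)=\mathcal Q(\bar t)$, with $\bar t=\mu w/\sqrt{w^2+v}\asymp\mu$.

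Write $\Theta\tilde\Y=(\omega_1,\omega',R_1,R_2)$, with $\omega'\in\R^{n-1}$. By \eqref{eq:conctheta}, the variances of $\omega_1$, $R_1$ and $\|\omega'\|$ are at most $C/(\mu^2n)$. By the first order part of Lemma~\ref{lem:eq}, the means of $\omega_1,\omega',R_1$ are within $C/(\mu\sqrt n)$ of $w,0,1-\mu w$. The second order part then gives $|\E\|\omega'\|^2-v|\le C/(\mu^2\sqrt n)$. Using \eqref{eq:conctheta} with $q=12\log n$, we have with probability at least $1-n^{-10}$
\[
|\omega_1-w|+|1-R_1-\mu w|+\big|\|\omega'\|-\sqrt v\big|\le\frac C\mu\sqrt{\frac{\log n}n}.
\]
Fix a training set in this event, and put
\[
(a_1,a_2,t)=\frac{(\omega_1,\ \varsigma\|\omega'\|,\ 1-R_1)}{(\omega_1^2+\varsigma^2\|\omega'\|^2)^{1/2}}.
\]
Then $a_1^2+a_2^2=1$, $a_1,a_2\ge c$ and $|t-\bar t|\le C\mu\sqrt{\log n/n}$.

Let $\xi_1,\xi'$ now generate the test noise, and set $\xi_2=\omega'^\T\xi'/\|\omega'\|$. The event $\|\xi'\|>2\sqrt n$ has probability at most $e^{-n/2}$. Outside it, $g_1(\x)>0$ if and only if
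\[
a_1\xi_1+a_2\xi_2+\frac{a_2}2\,{\rm cl}(\xi_1/\sqrt n)\,\xi_2>t.
\]
The variables $u_1=a_1\xi_1+a_2\xi_2$ and $u_2=a_2\xi_1-a_1\xi_2$ are independent and standard Gaussian. Suppose that $u_1\ge\bar t/2$ and $|u_2|\le c_1\mu$, with $c_1$ a small constant. Then $\xi_1,\xi_2\ge c\mu$. The last term on the left is therefore at least $2h$, where $h=c_2\mu^2/\sqrt n$ for a constant $c_2>0$.

Choose the constants in the range $C\sqrt{\log n}\le\mu\le c\sqrt n$ so that
\[
|t-\bar t|\le h\le\bar t/2,\qquad2\mathcal Q(c_1\mu)\le1/n,\qquad e^{-n/2}\le\mathcal Q(\bar t)/n.
\]
Outside the exceptional event, an error then occurs whenever $u_1>\bar t-h$ and $|u_2|\le c_1\mu$. Since $|\mathcal Q'(x)|\ge x\mathcal Q(x)$,
\[
P(0)\ge\Big(1-\frac1n\Big)\mathcal Q(\bar t-h)-e^{-n/2}\ge\Big(1-\frac2n\Big)e^{h\bar t/2}\,\mathcal Q(\bar t).
\]
As $h\bar t\asymp\mu^3/\sqrt n$, this is the lower bound.

For Gaussian noise, the same estimate of $|t-\bar t|$ holds with $\varsigma=1$, and $P(0)=\mathcal Q(t)$ exactly. The Mills ratio bound gives $|\log(\mathcal Q(t)/\mathcal Q(\bar t))|\le C\mu|t-\bar t|\le C\mu^2\sqrt{\log n/n}$.\qed

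\begin{thebibliography}{99}
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem[Bonis(2020)]{bonis} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probability Theory and Related Fields}, 178, 2020.
\bibitem[Cai and Liu(2011)]{cai} T.~Cai and W.~Liu. A direct estimation approach to sparse linear discriminant analysis. arXiv:1107.3442, 2011.
\bibitem[Caruana(1997)]{caruana} R.~Caruana. Multitask learning. \emph{Machine Learning}, 28, 1997.
\bibitem[Chatterjee(2008)]{chatterjee} S.~Chatterjee. A new method of normal approximation. \emph{Annals of Probability}, 36, 2008.
\bibitem[Dobriban and Wager(2018)]{dobriban} E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Annals of Statistics}, 46, 2018.
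\bibitem[Evgeniou and Pontil(2004)]{evgeniou} T.~Evgeniou and M.~Pontil. Regularized multi-task learning. In \emph{KDD}, 2004.
\bibitem[Fang and Koike(2022)]{fang} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307, 2022.
\bibitem[Liao and Couillet(2019)]{liao} Z.~Liao and R.~Couillet. A large dimensional analysis of least squares support vector machines. \emph{IEEE Transactions on Signal Processing}, 67, 2019.
\bibitem[Louart and Couillet(2018)]{louart18} C.~Louart and R.~Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295, 2018.
\bibitem[Louart and Couillet(2021)]{louart21} C.~Louart and R.~Couillet. Concentration of measure and generalized product of random vectors with an application to Hanson-Wright-like inequalities. arXiv:2102.08020, 2021.
\bibitem[Mai and Liao(2024)]{mai} X.~Mai and Z.~Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.
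\bibitem[Sudakov(1978)]{sudakov} V.~N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Doklady Akademii Nauk SSSR}, 243, 1978.
\bibitem[Tiomoko et~al.(2020)]{tiomoko} M.~Tiomoko, R.~Couillet and H.~Tiomoko Ali. Large dimensional analysis and improvement of multi task learning. arXiv:2009.01591, 2020.
\bibitem[Tsigler et~al.(2025)]{tsigler} A.~Tsigler, L.~F.~O. Chamon, S.~Frei and P.~L. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966, 2025.
\bibitem[Yaakoubi et~al.(2026)]{yaakoubi} C.~Yaakoubi, C.~Louart, M.~Tiomoko and Z.~Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
\bibitem[Zhang et~al.(2026)]{zhang} T.~Zhang, C.~Louart, M.~Tiomoko and Z.~Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
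\end{thebibliography}

\end{document}
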